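# Testing the order of hidden Markov models via the parametric bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the likelihood ratio test of $k$ against $d>k$ states in a hidden Markov model, with the likelihood maximized over all transition matrices. The statistic can diverge under the null hypothesis, so its critical value is usually simulated from the fitted null model. We prove that this bootstrap recovers the null distribution in Lévy distance, with a polynomial rate, when the null parameter is estimated at the root-$n$ rate. The test then has asymptotic level $\alpha$ after adding a vanishing margin to the critical value, and asymptotic size exactly $\alpha$ after a vanishing randomization. The observations may be discrete or continuous. We assume a smooth, analytic emission family with a compact parameter set, an exponential moment and identifiable finite mixtures. The true model must have positive transition probabilities and distinct interior emission parameters. The proof shows that a local resampling of the data acts on every competitive $d$-state model nearly as a twisting of its parameters, which is found by solving a Poisson equation.

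## 1. Introduction

Likelihood inference for a hidden Markov model is well understood when the number of states is known. The maximum likelihood estimator (MLE) is consistent (Leroux [18]) and asymptotically normal (Bickel *et al.* [4]); see Cappé *et al.* [6] for a general account. Fuh and Hu [14] studied the simulation of bootstrap confidence regions in this setting. They embedded the fitted model in a locally asymptotically normal (LAN) family of twisted models, determined by a Poisson equation.

In applications the number of states must first be chosen. A common method is to bootstrap the likelihood ratio, as proposed for mixtures by McLachlan [19] and used for hidden Markov models by Rydén *et al.* [22]. The usual justification of a bootstrap rests on a limit distribution, but Gassiat and Keribin [15] showed that this statistic diverges even in a simple test of one state against two. The difficulty comes from transition probabilities near zero. Competing models can then mix arbitrarily slowly, and their filters need not forget the past. Validity cannot be taken for granted, since bootstrap likelihood ratio tests fail in some singular models (Drton and Williams [8]).

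Earlier results change the statistic or restrict the alternative. Cho and White [7] used a mixture quasi-likelihood. Qu and Zhuo [21] tested one regime against two under restrictions on the transition probabilities. The closest result is that of Kasahara and Shimotsu [17]. They obtained the limit law and bootstrap validity for $k$ against $k+1$ regimes, allowing autoregressive terms, with all transition probabilities bounded away from zero. Tuvaandorj [25] explains bootstrap validity by invariance under local shifts of the null parameter, starting from a likelihood expansion. One can also control the level by maximizing a simulated $p$-value over the null parameter (Dufour [9]), at the price of a possibly conservative test.

We treat the likelihood ratio for any $k<d$, with no restriction on the fitted transition matrices. Our main result concerns regular null parameters and compact, smooth, identifiable emission families, as specified in Section 2.1. It states that the expectation of a smooth bounded function of the statistic has derivative $O(n^{1/2-c})$ in the null parameter, for some $c>0$. A root-$n$ estimation error therefore has a vanishing effect on the distribution, whether or not that distribution converges. We do not prove that the statistic is anti-concentrated. For this reason our statements about size involve a vanishing margin or randomization.

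The twisting formula is that of Fuh and Hu [14], applied separately to each nearly closed class of an overfitted chain. We combine it with Stein's exchangeable pairs [24] and a separation of time scales in the spirit of Freidlin and Wentzell [11]. An induction over scales, in the spirit of Fröhlich and Spencer [13], allows us to handle discrete observations. The relation between local invariance, asymptotic independence and bootstrap consistency goes back at least to Beran [3].

Section 2 states the results. Section 3 introduces the local resampling scheme, and Section 4 constructs the twisted family and derives the main theorem. Section 5 gives two examples. The remaining proofs are in the Appendix.

## 2. Bootstrapping the likelihood ratio

### 2.1. The model and a bootstrap algorithm

Let $f(\cdot;\lambda)$, $\lambda\in\Lambda=\Lambda_1\times\Lambda_2$, be strictly positive densities with respect to a $\sigma$-finite measure $\nu$. Each $\Lambda_i$ is a compact, convex, semialgebraic set with non-empty interior. The factor $\Lambda_2$, which may be absent, carries parameters shared by all states.

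A $j$-state model $\vartheta=(\xi,q,\lambda_1,\dots,\lambda_j)$ has a hidden chain $\{X_t\}$ with initial law $\xi$ and transition matrix $q$. The observations $Y=(Y_1,\dots,Y_n)$ have density

$$Q_\vartheta(y)=\sum_{x_0,\dots,x_n}\xi_{x_0}\prod_{t=1}^n q_{x_{t-1}x_t}f(y_t;\lambda_{x_t}). \tag{2.1}$$

Let $\Theta_j$ consist of all $\vartheta$ for which $\xi q=\xi$ and the $\lambda_a$ have the same $\Lambda_2$-component. Reducible and periodic matrices are included. All results also hold if the constraint $\xi q=\xi$ is dropped from $\Theta_j$. Fix $1\le k<d$ and put

$$L_j=\max_{\vartheta\in\Theta_j}\log Q_\vartheta(Y),\qquad T_j=2(L_j-L_k),\qquad T=T_d.$$

**Definition 1.** *A $k$-state parameter $\theta=(p,\mu_1,\dots,\mu_k)$ is regular if the transition matrix $p$ has positive entries and the $\mu_i$ are distinct interior points of $\Lambda$ with the same $\Lambda_2$-component.*

We write $P_\theta$ for the corresponding stationary law. The regular parameters form an open subset of an affine space, in which gradients are taken.

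**Condition C1.** *The function $\log f(y;\cdot)$ is twice continuously differentiable. The norms of its gradient and Hessian are bounded on $\Lambda$ by a function $H(y)\ge1$, and $\sup_\lambda\int e^{aH}f(\cdot;\lambda)\,d\nu<\infty$ for some $a>0$.*

**Condition C2.** *For every bounded measurable $e$, the map $\lambda\mapsto\int e f(\cdot;\lambda)\,d\nu$ is real analytic on a neighbourhood of $\Lambda$. Any $2d$ densities with distinct parameters are linearly independent.*

Let $F_\theta$ be the distribution function of $T$ under $P_\theta$. The bootstrap proceeds as follows.

1. Compute $T$ and an estimate $\hat\theta$ in the $k$-state model.
2. Generate $n$ observations from $P_{\hat\theta}$ and compute their statistic $T^*$.
3. Estimate $F_\theta$ by the distribution function $F_{\hat\theta}$ of $T^*$, and put $\hat c_\alpha=\inf\{x:F_{\hat\theta}(x)\ge1-\alpha\}$.

### 2.2. Main results

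**Theorem 1.** *Assume C1 and C2, and let $\mathcal K$ be a compact set of regular parameters. There are $c_1>0$ and $C<\infty$ such that*

$$|\nabla_\theta \mathrm E_\theta\,\varphi(T_{k+1},\dots,T_d)|\le Cn^{1/2-c_1} \tag{2.2}$$

*for all $n$, all $\theta\in\mathcal K$, and all $C^2$ functions $\varphi$ that are bounded by one together with their first and second partial derivatives.*

For an arbitrary bounded statistic, the Cauchy–Schwarz inequality gives only $Cn^{1/2}$. The gain in (2.2) is what the bootstrap needs.

Given $c>0$, put $\varepsilon_n=n^{-c}$. Let $\Omega_n$ be the event that $|\hat\theta-\theta|\le n^{-1/2+c}$ after relabelling the states, and let $\eta_n=P_\theta(\Omega_n^c)$. Any root-$n$ consistent estimator has $\eta_n\to0$; this includes the MLE under the conditions of [4].

Let $W$ be an independent standard normal variable, and let $\tilde F_\theta$ be the distribution function of $T+\varepsilon_nW$ under $P_\theta$. The randomized $p$-value is $\mathsf p(\theta)=1-\tilde F_\theta(T+\varepsilon_nW)$.

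**Theorem 2.** *Under the assumptions of Theorem 1 there is $c>0$ such that the following hold for all large $n$, all $\theta\in\mathcal K$ and all $\alpha\in(0,1)$.*

(i) *On $\Omega_n$, for every $x$,*
$$F_\theta(x-\varepsilon_n)-\varepsilon_n\le F_{\hat\theta}(x)\le F_\theta(x+\varepsilon_n)+\varepsilon_n.$$

(ii) $P_\theta\{T>\hat c_\alpha+\varepsilon_n\}\le\alpha+\varepsilon_n+\eta_n$.

(iii) *On $\Omega_n$ we have $|\mathsf p(\hat\theta)-\mathsf p(\theta)|\le\varepsilon_n$. Consequently,*
$$|P_\theta\{\mathsf p(\hat\theta)\le\alpha\}-\alpha|\le\varepsilon_n+\eta_n.$$

If $\eta_n\to0$, then $\mathsf p(\hat\theta)-\mathsf p(\theta)\to0$ in probability under contiguous alternatives as well. The bootstrap thus reproduces the $p$-value that one would compute if $\theta$ were known. The exponent $c$ produced by the proof is small and not explicit.

The next result shows that a preliminary test of the order does not disturb first-order inference about $\theta$.

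**Theorem 3.** *Assume C1 and C2, and let $\theta$ be regular. Suppose, as holds for the MLE under the conditions of* [4], *that for some non-singular $\mathcal I$, some $S_n\Rightarrow N(0,\mathcal I)$ and every $h$,*

$$\log\frac{dP_{\theta+h/\sqrt n}}{dP_\theta}=h^{\mathrm T}S_n-\tfrac12h^{\mathrm T}\mathcal Ih+o_P(1),\qquad \sqrt n(\hat\theta-\theta)=\mathcal I^{-1}S_n+o_P(1).$$

*Then, conditionally on the acceptance event $\{\mathsf p(\hat\theta)>\alpha\}$, we have $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,\mathcal I^{-1})$.*

## 3. A local resampling scheme

### 3.1. Preliminaries

It suffices to prove Theorem 1 for large $n$ and for $\mathcal K$ a closed ball. Fix $\theta\in\mathcal K$ and a direction $h$ with $|h|\le1$. We write $P$ for $P_\theta$ and for the density of any stretch of observations under it.

The constants $c,C>0$ depend only on $\mathcal K$, $d$ and the emission family. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. This is always meant uniformly in $\theta$, $h$, the competing model and the length of the stretch, which is at most $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

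A stretch is *tame* if $H(y_t)\le\log^2n$ at all its sites. By C1, it is tame w.o.p. under any model (2.1). Also,

$$f(y;\lambda)\le e^{|\lambda-\lambda'|H(y)}f(y;\lambda'),\qquad \int|f(\cdot;\lambda)-f(\cdot;\lambda')|\,d\nu\le C|\lambda-\lambda'|. \tag{3.1}$$

For a positive matrix $G$, put $\operatorname{diam}G=\max\log\{G_{ab}G_{a'b'}/(G_{ab'}G_{a'b})\}$. We use Birkhoff's contraction theorem (Seneta [23], Chapter 3) in the following form. If a product $G$ of positive matrices has $i\ge1$ factors of diameter at most $2\log(1/\eta)$, then

$$\operatorname{diam}G\le2\log(1/\eta)(1-\eta)^{i-1}. \tag{3.2}$$

A matrix of negligible diameter agrees entrywise with a rank-one matrix, up to a negligible relative error.

### 3.2. Resampling a window

Let $w=\lfloor n^{c_0}\rfloor$, where $c_0>0$ is chosen in Section 4.1. Divide time into consecutive *cells* of length $w$, and let $\langle t\rangle$ be the cell containing $t$. A site is *active* if its cell is complete and it lies more than $\log^2n$ from both ends of that cell.

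For active $t$, let $I_t=\{s:|s-t|\le A_1\log w\}$, and let $\chi_t(y)$ be the indicator of $\sum_{s\in I_t}H(y_s)\le A_2\log w$. Define

$$\kappa_t(y,dy')=\chi_t(y)\chi_t(y')\,P(y'_{I_t}\mid y_{\langle t\rangle\setminus I_t})\,\nu(dy'_{I_t}),$$

where $y'=y$ outside $I_t$ and $\nu$ also denotes its own products. Put $\kappa_t=0$ for inactive $t$.

The complete-data null score in direction $h$ has increments

$$g_t=g(X_{t-1},X_t)+h_{X_t}\cdot\nabla_\lambda\log f(Y_t;\mu_{X_t}),$$

where $g(i,i')=h\cdot\nabla_\theta\log p_{ii'}$ and $h_i$ is the part of $h$ that moves $\mu_i$. Since $p$ is positive and $\mathrm Eg_t=0$, the conditional mean of $g_t$ given the two hidden states bordering $I_t$ is exponentially small in $|I_t|$. Using this and C1, choose $A_1$ and then $A_2$ so that

$$|\mathrm E(g_t\mid Y_{\langle t\rangle\setminus I_t})|\le C/w,\qquad P(\chi_t=0)\le w^{-4}. \tag{3.3}$$

Put $U_t(y)=1+\mathrm E(g_t\mid Y_{\langle t\rangle}=y_{\langle t\rangle})$, so that $|U_t(y)|\le CH(y_t)$.

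A *mixture* is a non-zero, finite, non-negative combination $M$ of product densities $\prod_sf(y_s;\lambda_s)$. For a move $y\to y'$ of $\kappa_t$, put

$$R_M(y,y')=\frac{M(y')\,P(y_{\langle t\rangle})}{M(y)\,P(y'_{\langle t\rangle})}.$$

This is the posterior average, given $y$, of the same ratio for the components of $M$. The conditional density in $\kappa_t$ is itself a mixture of products. Hence (3.1) gives an $A_0$, independent of $c_0$, such that

$$w^{-A_0}\le R_M\le w^{A_0}. \tag{3.4}$$

Interchanging $y$ and $y'$ shows that, even with the coordinates outside $I_t$ held fixed,

$$\iint F(y,y')R_M(y,y')M(y)\,\kappa_t(y,dy')\nu(dy)=\iint F(y',y)M(y)\,\kappa_t(y,dy')\nu(dy). \tag{3.5}$$

With $\psi(x)=x-1-\log x$, define the following functions of $y$:

$$\begin{aligned}
\mathcal A_h(M)&=\sum_t\int[U_t(y')R_M(y,y')-U_t(y)]\,\kappa_t(y,dy'),\\
\mathcal D(M)&=\sum_t\int\psi(R_M(y,y'))\,\kappa_t(y,dy').
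\end{aligned}$$

They measure the first- and second-order effects of resampling. Our choice of $c_0$ will make both at most $n^2$ in absolute value. When $h=0$ we have $U_t=1$, so

$$\sum_t\int\log R_M\,\kappa_t=\mathcal A_0(M)-\mathcal D(M). \tag{3.6}$$

In any hidden Markov model, let $a_t$ be the $t$th term of $\mathcal A_h$ for the product density selected by the hidden path. Then $|a_t|\le w^{A_0+1}$, and (3.5) shows that $a_t$ has mean zero given the hidden path. For the observed density, $\mathcal A_h$ equals $\mathrm E(\sum_ta_t\mid Y)$.

Finally, write $\mathcal E(F)=\mathrm E_\theta\sum_t\int F_t(Y,y')\kappa_t(Y,dy')$.

**Lemma 1.** (i) *The difference $R_P-1$ is negligible, uniformly over all moves. If $|F_t|\le n^2$, interchanging the two arguments of $F$ changes $\mathcal E(F)$ by a negligible amount.*

(ii) *Under $P$, let $\Xi$ be the sum of $a_t+g_t$ over $i$ consecutive complete cells. Then $\mathrm E[\mathrm E(\Xi\mid Y)^2]\le Ci\log^4n$.*

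**Proof.** The matrices $p\operatorname{diag}(f(y_s;\mu_\cdot))$ have uniformly bounded diameter. By (3.2), their product between $I_t$ and either end of the cell has negligible diameter. Hence information from outside the cell, including the hidden states at its ends, has a negligible relative effect on the posterior law of the states in $I_t$. This proves the first assertion of (i), also for the null density with end states specified. The second follows from (3.5).

For (ii), condition additionally on the states at all cell boundaries. The conditional expectations of the cell sums are martingale differences. By Jensen's inequality it suffices to bound each of their $L^2$ norms by $C\log^2n$.

The inactive sites contribute at most $C\log^2n$. Up to a negligible error, an active site contributes

$$\int[U_t(y')-U_t(Y)]\,\kappa_t(Y,dy')+U_t(Y)-1.$$

Without the indicators in $\kappa_t$, this equals $\mathrm E(g_t\mid Y_{\langle t\rangle\setminus I_t})$. Removing the indicators costs at most $C\|U_t\|_4P(\chi_t=0)^{1/4}$ in $L^2$. By (3.3), each active site contributes at most $C/w$. $\square$

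## 4. A twisting formula for overfitted models

### 4.1. Separation of time scales

We first reduce identifiability to finitely many moments, as Belkin and Sinha [2] did for polynomial families. The ring of real analytic germs along a compact semianalytic set is Noetherian (Frisch [12]). Apply this on $[-1,1]^{2d}\times\Lambda^{2d}$ to the ideal generated by the functions $\sum_az_a\int ef(\cdot;\lambda_a)\,d\nu$ with $|e|\le1$. By C2, there are finitely many such $e$ whose vectors of means at any $2d$ distinct parameters are linearly independent. Let $\mathbf e(y_1,\dots,y_{2d})$ be the vector of all products of these functions, with one factor for each coordinate.

For $j\le d$, the map

$$(\xi,q,\lambda_1,\dots,\lambda_j,\theta)\longmapsto\mathrm E_{\xi,q,\lambda}\mathbf e-\mathrm E_\theta\mathbf e \tag{4.1}$$

is analytic on a compact semianalytic set, where $\xi$ is arbitrary and $\theta\in\mathcal K$. By Łojasiewicz's inequality ([5], Theorem 6.4), there is $\gamma>0$ such that any point where (4.1) has a sufficiently small norm $x$ lies within $Cx^\gamma$ of a zero.

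Choose the remaining constants in the following order.

- Put $r=d!\,d^2$ and $\beta=1/(8rd)$.
- Take an integer $K\ge11$ with $(K-1)\gamma/3>10$.
- Take a multiple $K'$ of 8 with $K'\ge\max\{K/\beta,\,8(A_0+1)\}$.
- Put $m_i=(rw)^{(K')^i}$ for $1\le i\le d^2+1$, and take $c_0$ so small that every $m_i^K\le n^{1/10}$ for large $n$.

Consider a model $\vartheta$ with at most $d$ states. The $d^2+1$ intervals $[m_i^{-K},m_i^{-\beta})$ are disjoint, so one of them contains no entry of $q$. Let $m$ be the first such $m_i$, and put $m'=m^{K-1}$. Note that $w^{A_0+1}\le m^{1/8}$ and that $m^{1/4}$ is a multiple of $rw$.

Delete the entries of $q$ below $m^{-K}$ and renormalize the rows, obtaining $q^\circ$. Every possible $q^\circ$-path of length at most $rd$ has probability at least $m^{-1/8}$.

A *component* $\Gamma$ is a cyclic subclass of a closed communicating class of $q^\circ$. By Wielandt's bound on the exponent of a primitive matrix, $(q^\circ)^r$ is positive on $\Gamma\times\Gamma$. Its entries there are thus at least $m^{-1/8}$. Let $\pi^\Gamma$ be its stationary law on $\Gamma$, and let $Q^\Gamma$ be the model $(\pi^\Gamma,q^\circ,\lambda)$. Call $\Gamma$ *close* if

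$$|\mathrm E^\Gamma\mathbf e-\mathrm E_\theta\mathbf e|\le3(m')^{-1/3}.$$

**Lemma 2.** *Let $\Gamma$ be a close component of a closed class $\mathcal C$. Each $a\in\mathcal C$ has a unique label $\iota(a)$ with $|\lambda_a-\mu_{\iota(a)}|\le2m^{-10}$. The law of $(\iota(X_t),Y_t)_{1\le t\le m}$ under $Q^\Gamma$ is within $Cm^{-9}$ in total variation of the law of $(X_t,Y_t)_{1\le t\le m}$ under $P$.*

**Proof.** Restrict the model to $\mathcal C$. There is a zero $(\xi^*,q^*,\lambda^*,\theta^*)$ of (4.1) within distance $m^{-10}$. By the choice of $\mathbf e$, the processes $\lambda^*_{X_t}$ and $\mu^*_{X_t}$ of the two starred models have the same law for $1\le t\le2d$. Functions of chains with $j$ and $k$ states have the same law if their laws agree for $j+k$ steps (Paz [20]). Thus these two processes have the same law.

Each $a\in\mathcal C$ is visited at some time $1\le t\le d$ with $Q^\Gamma$-probability at least $m^{-1/8}/d$. It is therefore visited with positive probability by the starred chain, so $\lambda_a^*$ equals one of the $\mu_i^*$. This gives the labels, which are unique for large $n$. The labelled starred model has exactly the law $P_{\theta^*}$. A step-by-step coupling and (3.1) give the total variation bound. $\square$

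### 4.2. The twisted family

Let $\mathcal C$ be a closed class with a close component. Let $\bar g$ be the stationary mean of $g(\iota(X_{t-1}),\iota(X_t))$ on $\mathcal C$ under $q^\circ$. It is the average of $r$ successive means under $Q^\Gamma$, so $|\bar g|\le Cm^{-9}$ by Lemma 2. Solve the Poisson equation

$$\Delta_a-\sum_bq^\circ_{ab}\Delta_b=\sum_bq^\circ_{ab}\,g(\iota(a),\iota(b))-\bar g,\qquad a\in\mathcal C. \tag{4.2}$$

One solution is the expected sum of the right-hand side along the chain before it hits a fixed state. It satisfies $|\Delta_a|\le Cm^{1/8}$. Following [14], set

$$u_{ab}=g(\iota(a),\iota(b))-\bar g+\Delta_b-\Delta_a\qquad(a\in\mathcal C,\ q^\circ_{ab}>0).$$

Do this for every such class, and put $u_{ab}=0$ otherwise. Each row of $q^\circ$ is proportional to the retained part of that row of $q$, so $\sum_bq_{ab}u_{ab}=0$.

For the states of these classes put $\dot\lambda_a=h_{\iota(a)}$. For any other state, the $\Lambda_1$-component of $\dot\lambda_a$ is zero. Its $\Lambda_2$-component is that of $h$ if some component is close, and zero otherwise. The twisted family is

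$$q_{ab}(s)=q_{ab}(1+su_{ab}),\qquad\lambda_a(s)=\lambda_a+s\dot\lambda_a,\qquad|s|\le n^{-1}. \tag{4.3}$$

These are admissible transition and emission parameters with the same number of states.

For $N\le n$, let $M$ be the density of $Y_1,\dots,Y_N$ under $\vartheta$, or their joint density with an event $\{X_N=b\}$. The initial law may be arbitrary. Let $\dot M$ be the derivative along (4.3) at $s=0$, with the initial law fixed. By Fisher's identity,

$$\mathcal A_h(M)+\frac{\dot M}{M}=\mathrm E_\vartheta\Big[\sum_{t\le N}(a_t+\sigma_t)\Bigm|Y\Big],\qquad \sigma_t=u_{X_{t-1}X_t}+\dot\lambda_{X_t}\cdot\nabla_\lambda\log f(Y_t;\lambda_{X_t}). \tag{4.4}$$

In the second case we also condition on $X_N=b$. Note that $\dot M=0$ when $h=0$.

The next two propositions are proved in Appendices A.1 and A.2. Both are uniform over all models with at most $d$ states.

**Proposition 1.** *Fix $B>0$. With overwhelming $P$-probability, either $M(Y)<n^{-B}P(Y)$ or*
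$$|\mathcal A_h(M)+\dot M/M|\le n^{1/2}w^{-1/3}.$$

**Proposition 2.** *With overwhelming $P$-probability, either $Q_\vartheta(Y)<P(Y)/2$ or*
$$\mathcal D(Q_\vartheta)\le n^{1/2}w^{-1/13}.$$

### 4.3. The derivation of the derivative bound

**Lemma 3.** *For $k\le j\le d$ there is a set $\mathcal N_j\subset\Theta_j$ of at most $n^C$ points with the following property. If $y$ is tame and $M$ maximizes $Q_\vartheta(y)$ over $\mathcal N_j$, then*
$$\log M(y)\ge L_j(y)-n^{-5},\qquad|\dot M(y)/M(y)|\le n^{1/10}.$$

**Proof.** Let $\epsilon=n^{-7}$. Given $\vartheta\in\Theta_j$, put

$$\xi'_a=(1-\epsilon)\xi_a+\epsilon/j,\qquad q'_{ab}=(1-\epsilon)q_{ab}+\epsilon\xi'_b.$$

The stationary law of $q'$ is $\xi''=\epsilon\sum_{i\ge0}(1-\epsilon)^i\xi'q^i$, and $\xi''\ge(1-\epsilon)\xi$. If stationarity is not imposed, take $\xi''=\xi'$ instead. All entries of $\xi''$ and $q'$ are at least $\epsilon^2/j$. Let $\mathcal N_j$ be an $n^{-21}$-net of the part of $\Theta_j$ satisfying this lower bound. Comparing (2.1) term by term proves the first inequality.

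Each stationary probability is proportional to a sum of products of $j-1$ transition probabilities, by the tree formula ([11], Chapter 6). Along (4.3) it therefore changes by a factor $1+O(|s|m^{1/8})$. For the density $M_s$ with the initial law held fixed, it follows that

$$\log M_s(y)\le L_j(y)+C|s|m^{1/8}\le\log M(y)+n^{-5}+C|s|m^{1/8}.$$

The second derivative of $\log M_s(y)$ is at least the posterior mean of the complete-data second derivative, and hence at least $-n^2$. Taking $s=\pm n^{-4}$ gives $|\dot M/M|\le Cm^{1/8}$. $\square$

**Proof of Theorem 1.** Put $\varrho=n^{1/2}w^{-1/13}$. Let $M_j$ be the maximizer over $\mathcal N_j$ at $Y$, and write $R_j=R_{M_j}$. The choice of $M_j$ is held fixed as $y'$ varies.

The null law belongs to the $j$-state model, so $M_j(Y)\ge P(Y)/2$ when $Y$ is tame. Apply Propositions 1 and 2 with a union bound over $\mathcal N_j$, and use Lemma 3. This gives

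$$\mathrm E\big[|\mathcal A_h(M_j)|+|\mathcal A_0(M_j)|+\mathcal D(M_j)\big]\le C\varrho. \tag{4.5}$$

We next show that refitting after a move has little effect. Put

$$V_j(y,y')=L_j(y')-L_j(y)-\log\frac{P(y'_{\langle t\rangle})}{P(y_{\langle t\rangle})}.$$

This function is antisymmetric, and $|V_j|\le A_0\log w$ by (3.4). Thus $\mathcal E(V_j)$ is negligible by Lemma 1(i). For tame $Y$ we have $V_j\ge\log R_j-n^{-5}$. Hence (3.6) and (4.5) give

$$\mathcal E(|V_j-\log R_j|)\le-\mathcal E(\log R_j)+O(1)\le C\varrho. \tag{4.6}$$

Let $G=\varphi(T_{k+1},\dots,T_d)$ and $S=h\cdot\nabla_\theta\log P(Y)$. Condition C1 permits differentiation under the integral, so $h\cdot\nabla_\theta\mathrm E_\theta G=\mathrm E(GS)$. By Fisher's identity and Lemma 1(ii),

$$\|S+\mathcal A_h(P)\|_2\le C(n/w)^{1/2}\log^2n+Cw\le C\varrho.$$

Here $Cw$ accounts for the initial law and the last incomplete cell. Using both assertions of Lemma 1(i), we obtain

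$$\begin{aligned}
\mathrm E(GS)&=\mathcal E\big(G(y)[U_t(y)-U_t(y')]\big)+O(\varrho)\\
&=\mathcal E\big(U_t(y')[G(y')-G(y)]\big)+O(\varrho).
\end{aligned} \tag{4.7}$$

A move changes $T_j$ by $2(V_j-V_k)$. Moreover, $\log R_j=R_j-1-\psi(R_j)$, and (3.4) implies $(\log R_j)^2\le C\psi(R_j)\log n$. Taylor's formula therefore gives

$$G(y')-G(Y)=2\sum_{j>k}\varphi_j\,(R_j-R_k)+O\Big(\sum_{j\ge k}\big[|V_j-\log R_j|+\psi(R_j)\log n\big]\Big),$$

where the partial derivatives $\varphi_j$ are evaluated at the statistics of $Y$.

Insert this in (4.7). The linear terms contribute exactly

$$2\sum_{j>k}\mathrm E\big[\varphi_j\{\mathcal A_h(M_j)-\mathcal A_h(M_k)\}\big],$$

which is $O(\varrho)$ by (4.5). Since $|U_t(y')|\le C\log n$ on every move, the remainder contributes $O(\varrho\log^2n)$ by (4.5) and (4.6). This proves (2.2) with $c_1=c_0/14$. $\square$

## 5. Examples

We check the conditions for the two models considered by Fuh and Hu [14].

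### 5.1. Normal observations

Let $f$ be a multivariate normal density. Let the mean range over a box, and the covariance matrix over those with eigenvalues in a fixed compact interval of $(0,\infty)$. The covariance may be shared or state-specific.

Condition C1 holds with $H(y)=C(1+|y|^2)$. Analyticity is a standard property of exponential families, and linear independence is due to Yakowitz and Spragins [26]. The three-state bivariate model of [14] has a positive transition matrix and distinct means. It is therefore regular whenever its emission parameters are interior, and Theorem 2 applies to the test of three states against any fixed larger number.

### 5.2. Poisson observations

Let $f$ be the Poisson mass function, with mean in a compact interval of $(0,\infty)$. Condition C1 holds with $H(y)=C(1+y)$, and linear independence follows from a Vandermonde determinant.

Albert's [1] two-state fit to epileptic seizure counts, as reported in [14], has switching probabilities $0.197$ and $0.61$ and means $0.251$ and $2.0$. It is regular when the interval contains both means in its interior. Theorem 2 covers the test for additional states, including states that are entered very rarely or never left.

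Binomial observations with at least $2d-1$ trials are covered in the same way. Unrestricted emission probabilities on a finite alphabet violate C2 and are not covered.

## Appendix

### A.1. Proof of Proposition 1

Write $Q$ for the joint law of states and observations under $\vartheta$. Call a state *good* if every component accessible from it under $(q^\circ)^r$ is close, and *bad* otherwise.

*Step 1: bad states are seldom visited on typical data.* A *trial* starting at time $t$ uses the next $(m'+1)r$ observations. It *passes* if

$$\Big|\frac1{m'}\sum_{i=1}^{m'}\mathbf e(Y_{t+ir+1},\dots,Y_{t+ir+2d})-\mathrm E_\theta\mathbf e\Big|\le(m')^{-1/3}.$$

Let $\mathcal T$ be the event that $Y_1,\dots,Y_N$ is tame and every trial contained in it passes.

Suppose that the chain $X_{t+ir}$ has all transition probabilities at least $\eta$. For $x\ge C/(\eta m')$, the displayed average then deviates from its stationary mean by more than $x$ with probability at most $Ce^{-cm'\eta^2x^2}$. To see this, apply Azuma's inequality to the terms centred given $X_{t+ir}$, and Hoeffding's inequality for Markov chains [16] to their conditional means. In particular, $P(\mathcal T^c)$ is negligible.

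From a bad state, the $q^\circ$-chain is in some component that is not close at time $rd$ with probability at least $m^{-1/8}$. Conditionally on this event, the trial fails w.o.p., by the same inequality with $\eta=m^{-1/8}$. The $q$- and $q^\circ$-chains can be coupled throughout a trial except with probability $Cm'm^{-K}=C/m$. Under $Q$, a trial from a bad state therefore fails with probability at least $m^{-1/8}/2$.

Start successive disjoint trials at successive visits to bad states. If there are more than $(m+1)(m'+1)r$ such visits by time $N$, at least $m$ trials are completed. By the strong Markov property,

$$Q\big(\mathcal T,\ \#\{t\le N:X_t\text{ is bad}\}>Cm^K\big)\le(1-m^{-1/8}/2)^m, \tag{A.1}$$

which is negligible.

*Step 2: a block started from a good state.* Put

$$\Xi=\sum_{t=1}^m(a_t+\sigma_t),\qquad Z=\mathrm E_Q(\Xi\mid X_0,X_m,Y_1,\dots,Y_m).$$

Then $\mathrm E_Q(Z\mid X_0)=0$. On a tame block each summand is at most $Cm^{1/8}$ in absolute value. We claim that, for every good state $a$,

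$$\mathrm E_Q(Z^2\mathbf 1_{\rm tame}\mid X_0=a)\le C(m/w)\log^4n. \tag{A.2}$$

Let $\ell=m^{1/4}$. Let $\Xi^\circ$ be the sum over $2\ell<t\le m-\ell$, multiplied by the indicator that this middle stretch is tame. The middle stretch is a union of cells, and $|\Xi^\circ|\le m^2$. On a tame block, $|\Xi-\Xi^\circ|\le Cm^{3/8}$, and $m^{3/4}\le m/w$. By Jensen's inequality and the Markov property, it suffices to bound

$$\mathrm E[\mathrm E(\Xi^\circ\mid\mathcal V)^2]=\sup_\Phi\mathrm E(2\Phi\Xi^\circ-\Phi^2),\qquad\mathcal V=(X_\ell,X_m,Y_{\ell+1},\dots,Y_m). \tag{A.3}$$

The supremum is over functions of $\mathcal V$ bounded by $m^2$. Hence changing the underlying law by $\tau$ in total variation changes (A.3) by at most $6m^4\tau$. We make three reductions.

First, replace $q$ by $q^\circ$, at a total variation cost of at most $dm^{1-K}$. In every $rd$ steps, this chain enters a component with probability at least $m^{-1/8}$. Within a component its $r$-step transition probabilities are at least $m^{-1/8}$. Thus the law of $X_\ell$ is, up to a negligible error, a mixture of the $\pi^\Gamma$ over components accessible from $a$. All these components are close, and $X_\ell$ identifies which one occurs. It remains to bound (A.3) under $Q^\Gamma$ for a close $\Gamma$.

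Second, we remove $X_\ell$ and $X_m$ from the conditioning. Choose a constant $H_0$ such that $H\le H_0$ has probability at least $1/2$ under every emission density. Split each of $(\ell,2\ell]$ and $(m-\ell,m]$ into groups of $r$ sites. The observations are independent given the states, so w.o.p. each interval has at least $c\ell$ groups on which $H\le H_0$ throughout.

Over any group, the product of the matrices $q^\circ\operatorname{diag}(f(Y_t;\lambda_\cdot))$ is positive on $\Gamma\times\Gamma$. Over a group with $H\le H_0$, the ratio of its smallest to its largest entry is at least $cm^{-1/8}$. Since $\ell m^{-1/8}=m^{1/8}$, (3.2) shows that the products over both intervals have negligible diameter. Given the observations, the two end states therefore have a negligible effect on the law of the middle path. We may replace $\mathcal V$ by $(Y_{\ell+1},\dots,Y_m)$.

Third, replace each state by its label and each $\lambda_a$ by $\mu_{\iota(a)}$. By Lemma 2 and (3.1), this multiplies the ratio $R$ inside $a_t$ by $1+O(m^{-10}\log w)$. Also,

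$$\sigma_t=g_t-\bar g+\Delta_{X_t}-\Delta_{X_{t-1}}+O(m^{-10}H(Y_t)),$$

where $g_t$ is evaluated on the labels. The $\Delta$ terms telescope. Thus, within $Cm^{1/8}$, $\Xi^\circ$ equals the null sum $\sum(a_t+g_t)$ multiplied by the same indicator.

By Lemma 2 we may now replace the law of labels and observations by $P$, at a cost of $Cm^4m^{-9}$. Lemma 1(ii) and Jensen's inequality then prove (A.2).

*Step 3: summing the blocks.* Condition $\sum_{t\le N}(a_t+\sigma_t)$ on $Y$, on $X_N$, and on $X_0,X_m,X_{2m},\dots$. The result $\bar Z$ is a sum of block variables $Z_i$ as in Step 2, plus a term from the last incomplete block. On $\mathcal T$, each term is at most $m^2$ in absolute value.

By (A.1), outside a negligible part of $\mathcal T$, the incomplete block and the blocks with bad initial states contribute at most $Cm^{K+2}\le n^{1/5}$.

For blocks with good initial states, the variables $Z_i\mathbf 1_{\rm tame}$ are bounded by $m^2$. Their conditional means given the past are negligible, by C1 and the Cauchy–Schwarz inequality. By (A.2), their conditional variances sum to at most $v=C(n/w)\log^4n$. Freedman's inequality [10] bounds the probability of a centred deviation $x$ by $2\exp\{-x^2/(2v+4m^2x)\}$.

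It follows that $Q(\mathcal T,|\bar Z|>z)$ is negligible for $z=\tfrac12n^{1/2}w^{-1/3}$. Since $|\bar Z|\le n^2$ on $\mathcal T$, (4.4) and Jensen's inequality show that

$$\int_{\mathcal T}\big(|\mathcal A_h(M)+\dot M/M|-z\big)_+M\,d\nu$$

is negligible. Multiplying by $n^B/z$ bounds the $P$-probability that $\mathcal T$ occurs, $M\ge n^{-B}P$ and $|\mathcal A_h(M)+\dot M/M|>2z$. Since $P(\mathcal T^c)$ is negligible, the proposition follows. $\square$

### A.2. Proof of Proposition 2

Consider a stretch of length $N\le n$ that begins at a cell boundary. Let $M_{ab}$ be its joint density with $\{X_N=b\}$, given $X_0=a$. Put

$$D_B=\max\{\mathcal D(M_{ab}):M_{ab}(Y)\ge n^{-B}P(Y)\},$$

with an empty maximum equal to zero.

*Step 1: a bound in expectation.* We show that, for each $B$ and all large $n$,

$$\mathrm E_\theta D_B\le Cn^{1/2}w^{-1/3}\log n. \tag{A.4}$$

Write $M=M_{ab}$, $M'=M+n^{-B}P$ and $\omega=M(Y)/M'(Y)$. Then $R_{M'}=\omega R_M+(1-\omega)R_P$. The function $\log R_{M'}$ is antisymmetric. By (3.6) and Lemma 1(i),

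$$\mathrm E\mathcal D(M')=\mathrm E\mathcal A_0(M')+o(1)=\mathrm E[\omega\mathcal A_0(M)]+o(1).$$

If $M<n^{-B-3}P$, then $\omega|\mathcal A_0(M)|\le n^{-1}$. Otherwise Proposition 1 applies with $h=0$. Hence $\mathrm E\mathcal D(M')\le2n^{1/2}w^{-1/3}$.

On $\{M\ge n^{-B}P\}$ we have $\omega\ge1/2$. For $x\ge w^{-A_0}$ and such $\omega$,

$$\psi(x)\le C\log n\ \psi\big((1+x)/2\big)\le C\log n\ \psi\big(1+\omega(x-1)\big).$$

As $R_P-1$ is negligible, $\mathcal D(M)\le C\mathcal D(M')\log n+1$ on this event. Summing over $a,b$ proves (A.4).

*Step 2: induction over scales.* A bound in expectation cannot support the union bound over $\mathcal N_j$, so we strengthen it. Put $J=\lfloor w^{1/12}\rfloor$ and $z=n^{1/2}w^{-1/12}$. We prove, for each fixed $i\ge0$, that

$$D_B\le(3\log n)^iz\quad\text{w.o.p., for every }B\text{ and every }N\le\min(n,wJ^i). \tag{A.5}$$

For $i=0$ this follows from (3.4). Assume it for $i$. Split a stretch of length at most $wJ^{i+1}$, at cell boundaries, into at most $J$ pieces of length at most $wJ^i$.

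Given the states at the cuts, the density factorizes. Convexity of $\psi$ therefore gives

$$\mathcal D(M_{ab})\le\sum_{\text{pieces}}\ \sum_{a',b'}\omega_{a'b'}\,\mathcal D(M^{\rm piece}_{a'b'}),\qquad \omega_{a'b'}=\frac{M^{\rm left}_{aa'}M^{\rm piece}_{a'b'}M^{\rm right}_{b'b}}{M_{ab}}. \tag{A.6}$$

Here "left" and "right" denote the whole of the stretch before and after the piece.

Fix $A$ and $B$. By Markov's inequality, except with probability $Cn^{1-A}$, every left and right factor is at most $n^A$ times its null density. Positivity of $p$ gives $P\ge cP^{\rm left}P^{\rm piece}P^{\rm right}$.

Put $B'=2A+B+5$. If $M_{ab}\ge n^{-B}P$, a pair with $M^{\rm piece}_{a'b'}<n^{-B'}P^{\rm piece}$ has weight at most $Cn^{-5}$. All such pairs contribute at most one to (A.6). Thus

$$D_B\le1+\sum_{\text{pieces}}D_{B'}^{\rm piece}. \tag{A.7}$$

Call a piece exceptional if $D_{B'}^{\rm piece}>z/J$. Under $P$, the conditional density of a piece given the past is at most $C$ times its stationary density. By (A.4), its conditional probability of being exceptional is at most $Cw^{-1/6}\log n$. The probability of more than $\log n$ exceptional pieces is therefore at most $(CJw^{-1/6}\log n)^{\log n}$, which is negligible.

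By the induction hypothesis, w.o.p. every piece contributes at most $(3\log n)^iz$. The right-hand side of (A.7) is then at most

$$1+z+(3\log n)^iz\log n\le(3\log n)^{i+1}z.$$

Since $A$ was arbitrary, (A.5) follows.

A bounded number of steps reaches $N=n$, because $J$ grows as a fixed power of $n$. Finally, $Q_\vartheta=\sum_{a,b}\xi_aM_{ab}$. On $\{Q_\vartheta\ge P/2\}$, convexity gives $\mathcal D(Q_\vartheta)\le D_3+1$. By (A.5), this is at most $n^{1/2}w^{-1/13}$ w.o.p. $\square$

### A.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Apply Theorem 1 on a compact neighbourhood of $\mathcal K$ consisting of regular parameters, and put $c=c_1/5$. Suppose that $\varphi$ and its first two derivatives are bounded by $C\varepsilon_n^{-2}$. Integrating (2.2) along a segment gives, for large $n$,

$$|\mathrm E_{\theta'}\varphi(T)-\mathrm E_\theta\varphi(T)|\le Cn^{3c-c_1}\le\varepsilon_n\qquad\text{whenever }|\theta'-\theta|\le n^{-1/2+c}. \tag{A.8}$$

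Choose $\varphi$ between the indicators of $(-\infty,x]$ and $(-\infty,x+\varepsilon_n]$. Letting $x$ vary proves both inequalities in (i).

On $\Omega_n$, part (i) gives $F_\theta(\hat c_\alpha+\varepsilon_n)\ge1-\alpha-\varepsilon_n$. Thus $\hat c_\alpha+\varepsilon_n$ is at least the corresponding non-random quantile of $F_\theta$. This proves (ii).

Taking $\varphi(t)=\Pr(t+\varepsilon_nW\le x)$ in (A.8) gives $\sup_x|\tilde F_{\hat\theta}(x)-\tilde F_\theta(x)|\le\varepsilon_n$ on $\Omega_n$. Since $\tilde F_\theta$ is continuous, $\mathsf p(\theta)$ is uniform under $P_\theta$. This proves (iii). $\square$

**Proof of Theorem 3.** By Theorem 2(iii), the events $\{\mathsf p(\hat\theta)>\alpha\}$ and $\{\mathsf p(\theta)>\alpha\}$ differ with probability tending to zero. Let $V_n=\Pr\{\mathsf p(\theta)>\alpha\mid Y\}$. This is a function of $T$ to which (A.8) applies, and $\mathrm E_\theta V_n=1-\alpha$. Hence $\mathrm E_{\theta+h/\sqrt n}V_n\to1-\alpha$ for every $h$.

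Let $(V,S)$ be a subsequential weak limit of $(V_n,S_n)$. The likelihood ratios are uniformly integrable, since they have mean one and converge in law to a variable of mean one. Therefore

$$\mathrm E\big[V\exp(h^{\mathrm T}S-\tfrac12h^{\mathrm T}\mathcal Ih)\big]=1-\alpha\qquad\text{for all }h.$$

Completeness of the normal location family gives $\mathrm E(V\mid S)=1-\alpha$. Thus the conditional law of $S_n$ given acceptance converges to $N(0,\mathcal I)$, and the expansion of $\hat\theta$ finishes the proof. $\square$
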